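# The Price of Hidden Contamination Patterns in Regression Estimation with Cellwise Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** In regression with generalized additive noise, each covariate vector is either exact or wholly corrupted. This paper lets an arbitrary unobserved random set of coordinates, called the pattern, be corrupted. The covariates are bounded and the law of the pattern is known. The coordinate errors are independent, with known and sufficiently regular ordinary smooth densities such as gamma, Laplace or uniform ones. For every pattern law we determine the pointwise minimax rate over local Hölder classes, allowing the characteristic function of the noise to vanish. A data-driven bandwidth attains this rate in probability, with $n$ replaced by $n/\ln\ln n$. Hiding the pattern can cost a power of $n$. The loss acts like an increase of the dimension $d$ by at most $\min\{r,d-r,\mathrm{vc}\}$, where $r$ is the size of a least ill-posed pattern and $\mathrm{vc}$ is the Vapnik–Chervonenkis dimension of the family of patterns. This bound is attained. Hiding is free for all such error laws if and only if one pattern is contained in all the others.

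**Keywords:** Regression estimation; Cellwise contamination; Minimax rate; Data-driven; VC dimension

## 1. Introduction

This paper asks what it costs not to know which entries of the covariates are corrupted. We observe $n$ independent copies of $(W,Y)$ from the model

$$Y=m(X)+\varepsilon,\qquad W=X+B\odot\delta. \tag{1}$$

Here $X$ has an unknown density $f$ supported in $D=[0,1]^d$, $E(\varepsilon\mid X)=0$, and $\odot$ is the coordinatewise product. The error $\delta_j$ has a known density $g_j$. The vector $B\in\{0,1\}^d$ is not observed, and we identify it with a subset of $[d]=\{1,\dots,d\}$. The probabilities $\pi_A=\Pr(B=A)$ are known, and the members of $\mathcal A=\{A:\pi_A>0\}$ are called *patterns*. The variables $(X,\varepsilon),B,\delta_1,\dots,\delta_d$ are independent.

When $\mathcal A\subset\{\emptyset,[d]\}$, Eq. (1) is the generalized additive noise model of Mou and Wu [1]. They selected a bandwidth with a loss of $\ln n$, assuming that the characteristic function of the noise has no zeros. The density version goes back to Hesse [2]. Lepski and Willer [3] asked whether one can do as well without knowing which observations are exact, and answered positively under a similar assumption. Liu and Wu [4] treated pointwise estimation in that model.

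When $\mathcal A$ has one element, Eq. (1) is an errors-in-variables model. Fan and Truong [5] found the optimal rates for $d=1$. Guo and Liu [6] and Chichignoud et al. [7] studied several covariates. Thiam [8] allowed a known subset of them to be exact.

Data tables are often corrupted cell by cell, and then few rows or none may be clean (Alqallaf et al. [9]). Eq. (1) permits any dependence among the corruption indicators. We know of no earlier minimax result for general $\mathcal A$.

Let $\mu$ be the law of $B\odot\delta$, so that $W$ has density $\mu*f$. Write $u^{ft}(t)=\int u(x)e^{\mathrm it\cdot x}dx$ and $z_j=g_j^{ft}$. Then

$$G(t):=\mu^{ft}(t)=P(z_1(t_1),\dots,z_d(t_d)),\qquad P(\zeta):=\sum_{A\in\mathcal A}\pi_A\zeta^A,\quad \zeta^A:=\prod_{j\in A}\zeta_j .$$

The polynomial $P$ is affine in each variable. Its terms may cancel, and $G$ may vanish.

Fix $x_0\in(0,1)^d$, a cube $Q\subset(0,1)^d$ centred at $x_0$, and constants $s,L>0$, $M\ge1$. The class $\Sigma_s$ consists of all laws of $(X,Y)$ as above such that

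$$f\le M,\qquad f(x_0)\ge1/M,\qquad E(Y^2\mid X)\le M,$$

and both $F=f$ and $F=p:=mf$ satisfy

$$|\partial^aF(x)-\partial^aF(x')|\le L|x-x'|^{s-|a|}\qquad(x,x'\in Q,\ |a|=\lceil s\rceil-1).$$

The conditional law of $\varepsilon$ is otherwise free, and the lower bounds use this freedom.

Put $\langle t\rangle=1+|t|$. Throughout, each $g_j$ has a finite second moment and satisfies one of the following two conditions with some $\beta_j>0$.

**(R)** As $t\to+\infty$, $t^{\beta_j}z_j(t)\to c_j\ne0$, $t^{\beta_j+1}z_j'(t)\to-\beta_jc_j$ and $z_j''(t)=O(t^{-\beta_j-1})$. In this case set $e_j(t)=\langle t\rangle^{-\beta_j-1}$.

**(O)** There are $C,c,R>0$ such that, for all $t$, $|z_j(t)|+|z_j'(t)|+|z_j''(t)|\le C\langle t\rangle^{-\beta_j}$ and $\sup_{|\tau|\le R}|z_j'(t+\tau)|\ge c\langle t\rangle^{-\beta_j}$. In this case set $e_j(t)=\langle t\rangle^{-\beta_j}$.

Gamma and Laplace densities satisfy (R). Uniform and triangular densities, whose transforms oscillate, satisfy (O). We also assume a tail condition, used only for the minimax lower bounds.

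**(T)** The support of $g_j$ contains $0$. Outside a bounded interval, $g_j$ is smooth and $|g_j^{(k)}|\le C_kg_j$ for every $k$.

Errors satisfying these assumptions are called *admissible*. Let

$$\beta_*=\min_{A\in\mathcal A}\sum_{j\in A}\beta_j,$$

and call a pattern *cheapest* if it attains this minimum.

If $B$ were recorded, the minimax rate for $m(x_0)$ would be $n^{-s/(2s+2\beta_*+d)}$ (Corollary 1). Theorem 1 gives the rate when $B$ is hidden, for every $\pi$, and the two can differ. Suppose that $d=2$ and a fair coin decides which one of the two coordinates receives a standard exponential error. The rate is $n^{-s/(2s+4)}$ if the coin is recorded and $n^{-s/(2s+5)}$ if it is not. The reason is visible in $W_1-W_2$: its error is an exponential variable of known sign in the first case, and a smoother Laplace variable in the second.

Theorems 2 and 3 describe this loss in general. It amounts to at most $\min\{r,d-r,\mathrm{vc}(\mathcal A)\}$ extra dimensions, where $r$ is the size of a cheapest pattern, and this bound cannot be improved. The loss vanishes for all admissible errors exactly when $\mathcal A$ has a least element under inclusion. The family $\{\emptyset,[d]\}$ of [1]–[4] has one, which explains why no loss appears there.

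For deconvolution with vanishing characteristic functions, Meister [10], Delaigle and Meister [11] and Belomestny and Goldenshluger [12] used support or tail conditions in one dimension. We also use the bounded support. Our Lemma 2 is an analogue of Hörmander's inequality for differential operators with constant coefficients [13], and its proof adapts his integration by parts.

The linear-algebraic property of the VC dimension used in Theorem 2 is due to Frankl and Pach [14]; see also Smolensky [15]. The genericity argument follows Kouchnirenko's nondegeneracy condition [16]. The selecting rule is of Goldenshluger–Lepski type [17], as in [1], and is applied to medians of means [18]. An iterated logarithm also appears in adaptive testing at a point (Armstrong [19]).

## 2. Data-Driven Estimation

In this section we find the minimax rate and select a bandwidth without knowing $s$.

We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. Constants may depend on $d$, $\pi$, the $g_j$ and the parameters of $\Sigma_s$. The norm $\|\cdot\|$ is the $L^2$ norm, $0/0=0$, and $T\ge1$ denotes the reciprocal of a bandwidth. Under either (R) or (O), for some $R$,

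$$|z_j|+e_j\sim\langle t\rangle^{-\beta_j},\qquad |z_j'|+|z_j''|\lesssim e_j,\qquad \sup_{|\tau|\le R}|z_j'(t+\tau)|\gtrsim e_j(t). \tag{2}$$

For $S\subset[d]$, let $\partial_S=\prod_{j\in S}\partial/\partial\zeta_j$ and

$$e_S(t)=\prod_{j\in S}e_j(t_j),\qquad G_S(t)=(\partial_SP)(z_1(t_1),\dots,z_d(t_d)).$$

The function $G_S$ does not depend on $t_j$ for $j\in S$. Taylor's formula for $P$ reads

$$\partial_SP(\zeta)=\sum_{S'\cap S=\emptyset}G_{S\cup S'}(t)\prod_{j\in S'}(\zeta_j-z_j(t_j)). \tag{3}$$

The rate will be determined by

$$\Gamma(t)^2=\sum_{S\subset[d]}e_S(t)^2|G_S(t)|^2,\qquad V(T)=\int_{[-T,T]^d}\Gamma(t)^{-2}dt. \tag{4}$$

The function $\Gamma$ is continuous, even and bounded. It is positive, because $G_A=\pi_A$ for a pattern $A$ that is maximal under inclusion. For large real $n$, define $T_n$ and $\psi(n)$ by

$$T_n^{2s}V(T_n)=n,\qquad \psi(n)=T_n^{-s}. \tag{5}$$

We begin with some lemmas.

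**Lemma 1** (Bernstein and Logvinenko–Sereda inequalities; see [20]) *Let $H\in L^2(\mathbb R)$ have Fourier transform supported in $[-b,b]$. Then $\|H'\|\le b\|H\|$. If a measurable set $E$ meets every interval of length $l$ in measure at least $\gamma>0$, then $\|H\|\le C(b,l,\gamma)\|H1_E\|$.*

**Lemma 2** *For all $u\in L^2$ supported in $D$,*

$$\|\Gamma u^{ft}\|\lesssim\|\mu*u\|.$$

**Proof** We first work in one variable, with $z=z_j$ and $e=e_j$. Let $U$ be the Fourier transform of a complex $L^2$ function supported in $[0,1]$. We claim that, uniformly in $a,b\in\mathbb C$,

$$|a|\,\|eU\|\lesssim\|(az+b)U\|. \tag{6}$$

It suffices to take $a=1$. Choose a nonzero Schwartz function $\phi\ge0$ with compactly supported Fourier transform, and put $\tilde e=e*\phi$. Since $e$ is a power of $\langle t\rangle$, we have $\tilde e\sim e$ and $|\tilde e'|\lesssim e$. The Fourier transform of $\tilde eU$ is supported in a fixed interval. Hence the first part of Lemma 1 gives $\|eU'\|\lesssim\|eU\|$.

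By Eq. (2), for small $c$ the set $\{|z'|\ge ce\}$ contains an interval of fixed length inside every interval of length $2R+2$. The second part of Lemma 1, applied to $\tilde eU$, gives $\|eU\|\lesssim\|z'U\|$. Since $U$ vanishes at infinity, integration by parts yields

$$\|z'U\|^2=-\int(z+b)\left(\overline{z''}\,|U|^2+2\overline{z'}\,\mathrm{Re}(U'\overline U)\right)dt\lesssim\|(z+b)U\|\,\|eU\|.$$

This proves Eq. (6).

Now let $j\notin S$. Then $G_S=G_{S\cup\{j\}}z_j+b$, where $G_{S\cup\{j\}}$, $b$ and $e_S$ do not depend on $t_j$. With the other variables fixed, $u^{ft}$ is the transform of an $L^2$ function supported in $[0,1]$. Apply Eq. (6), square, and integrate over the other variables to get

$$\|e_{S\cup\{j\}}G_{S\cup\{j\}}u^{ft}\|\lesssim\|e_SG_Su^{ft}\|.$$

By induction, every $\|e_SG_Su^{ft}\|$ is $\lesssim\|Gu^{ft}\|\sim\|\mu*u\|$. ∎

Fix a real Schwartz function $K$ such that $K^{ft}$ is supported in $[-1,1]^d$ and equals $1$ near the origin. Put $K_T(x)=T^dK(T(x-x_0))$. We cannot divide by $G$, so we solve the deconvolution equation on $D$ only.

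**Lemma 3** *There is a real function $\Phi_T$ with $\|\Phi_T\|^2\lesssim V(T)$ such that*

$$\int\Phi_T\,(\mu*u)=\int K_Tu\qquad\text{for all }u\in L^2\text{ supported in }D. \tag{7}$$

*Uniformly on $\Sigma_s$, the variables $\Phi_T(W)$ and $Y\Phi_T(W)$ have second moments at most $M^2\|\Phi_T\|^2$. Their means differ from $f(x_0)$ and $p(x_0)$, respectively, by at most $C_0T^{-s}$.*

**Proof** By Parseval's identity, the Cauchy–Schwarz inequality and Lemma 2,

$$\left|\int K_Tu\right|\lesssim\int_{[-T,T]^d}|u^{ft}|\le V(T)^{1/2}\|\Gamma u^{ft}\|\lesssim V(T)^{1/2}\|\mu*u\|.$$

Thus $\mu*u\mapsto\int K_Tu$ is a well defined bounded functional on a subspace of $L^2$. The Riesz theorem gives $\Phi_T$. We take the solution of least norm.

By independence and Eq. (7), the two means are $\int K_Tf$ and $\int K_Tp$. The bounds on the second moments follow from $\mu*f\le M$ and $\mu*\big(f\,E(Y^2\mid X=\cdot)\big)\le M^2$.

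Let $F\in\{f,p\}$, and let $F_0$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at $x_0$. Then $|F-F_0|\lesssim|x-x_0|^s$ on $Q$. Since $F$ is bounded, the coefficients of $F_0$ are bounded, and the inequality extends to $\mathbb R^d$. The kernel has integral one and all its other moments vanish. Hence $|\int K_TF-F(x_0)|\lesssim T^{-s}$. ∎

For the lower bound, fix $\rho>0$ with $x_0+[-3\rho,3\rho]^d\subset D$. Fix also a smooth real function $\chi$ supported in $x_0+[-\rho,\rho]^d$, with $\chi(x_0)=1$.

**Lemma 4** *For every real $v\in L^2(\mathbb R^d)$,*

$$\int\frac{(\mu*(\chi v))^2}{\mu*1_D}\lesssim\|\Gamma v^{ft}\|^2 .$$

**Proof** Put $u=\chi v$. By Eq. (2), both $|z_j(t+\tau)-z_j(t)|$ and $e_j(t+\tau)$ are $\lesssim\langle\tau\rangle^Ce_j(t)$. Eq. (3) then gives

$$\Gamma(t+\tau)\lesssim\langle\tau\rangle^{C'}\Gamma(t). \tag{8}$$

Since $\chi^{ft}$ decays rapidly, Young's inequality yields $\|\Gamma u^{ft}\|\lesssim\|\Gamma v^{ft}\|$. It remains to bound the integral by $\|\Gamma u^{ft}\|^2$.

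Translate so that $x_0=0$, and put $q_j=g_j*1_{[-3\rho,3\rho]}$. We first show that, for complex $\varphi\in L^2(\mathbb R)$ supported in $[-\rho,\rho]$,

$$\int_{|w|>2\rho}\frac{|g_j*\varphi|^2}{q_j}\,dw\lesssim\|e_j\varphi^{ft}\|^2. \tag{9}$$

Take $R'$ so large that the bounds in (T) hold for $|w|\ge R'-3\rho$.

Suppose $|w|>R'$. The bound $|g_j'|\lesssim g_j$ gives $g_j(w-x)\sim g_j(w)$ for $|x|\le3\rho$, so $q_j(w)\sim g_j(w)$. Let $\chi_0$ be smooth, supported in $[-2\rho,2\rho]$ and equal to $1$ on $[-\rho,\rho]$. For an integer $k\ge\beta_j+1$, duality of Sobolev spaces gives

$$|g_j*\varphi(w)|\lesssim\|\chi_0\,g_j(w-\cdot)\|_{H^k}\|\varphi\|_{H^{-k}}\lesssim g_j(w)\|e_j\varphi^{ft}\|.$$

As $g_j$ is integrable, this range satisfies Eq. (9).

Suppose $2\rho<|w|\le R'$. The numerator vanishes unless $w$ is within $\rho$ of the support of $g_j$. On the compact set of such $w\in[-R',R']$, the function $q_j$ is continuous and positive, hence bounded below. Moreover $g_j*\varphi(w)=(\chi_1g_j)*\varphi(w)$, where $\chi_1\in C_c^\infty(\mathbb R\setminus\{0\})$ equals $1$ for $\rho\le|x|\le R'+\rho$. Writing $\chi_1g_j=(\chi_1/x)(xg_j)$ shows that $(\chi_1g_j)^{ft}$ is the convolution of $z_j'$ with a Schwartz function. It is therefore $O(e_j)$, and Parseval's identity completes the proof of Eq. (9).

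Now split $\mathbb R^d$ into the regions

$$\Omega_S=\{w:\ |w_j|>2\rho\text{ exactly for }j\in S\}.$$

On $\Omega_S$, only patterns containing $S$ contribute to $\mu*u$. If there is none, the integrand vanishes. Otherwise, on $\Omega_S$, the function $\mu*u$ is obtained from $u_S$, defined by $u_S^{ft}=G_Su^{ft}$, by convolving with $g_j$ in each coordinate $j\in S$. In those coordinates $u_S$ is supported in $[-\rho,\rho]$.

For $|w_j|\le2\rho$ we have $q_j(w_j)\ge\Pr(|\delta_j|\le\rho)>0$. Keeping one pattern that contains $S$ therefore gives $\mu*1_D\gtrsim\prod_{j\in S}q_j(w_j)$ on $\Omega_S$. Apply Eq. (9) successively in the coordinates of $S$, and Parseval's identity in the others. The integral over $\Omega_S$ is then $\lesssim\|e_SG_Su^{ft}\|^2$. Summing over $S$ proves the lemma. ∎

We now define the selecting rule. Let $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$. Form $k_n=\lceil16\ln\ln n\rceil$ disjoint groups of $\lfloor n/k_n\rfloor$ observations. For $T\in\mathcal T$, let $\hat f_T$ and $\hat p_T$ be medians of the group averages of $\Phi_T(W)$ and $Y\Phi_T(W)$. Put

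$$\lambda_T=2M\|\Phi_T\|\,\lfloor n/k_n\rfloor^{-1/2}.$$

Separately for $F=f$ and $F=p$, define

$$\hat\xi_T=\max_{T'\in\mathcal T,\ T'\ge T}\big[|\hat F_T-\hat F_{T'}|-\lambda_T-\lambda_{T'}\big]_+ ,$$

let $\hat T$ be the smallest minimizer of $\hat\xi_T+2\lambda_T$, and set $\hat F=\hat F_{\hat T}$. The estimator is

$$\hat m=\hat p/\max\{\hat f,1/M\}.$$

It depends on neither $s$ nor $L$.

**Theorem 1** *Let the errors be admissible, let $\pi$ be any pattern law, and let $s>0$.*

*(i) The minimax rate is $\psi(n)$. More precisely, there are $c,C>0$ such that for large $n$*

$$\inf_{\tilde m}\sup_{\Sigma_s}E|\tilde m-m(x_0)|^2\le C\psi(n)^2,\qquad \inf_{\tilde m}\sup_{\Sigma_s}\Pr\big[|\tilde m-m(x_0)|\ge c\psi(n)\big]\ge\frac14,$$

*where the infima are over all estimators.*

*(ii) For some $C>0$, the data-driven estimator satisfies*

$$\lim_{n\to\infty}\sup_{\Sigma_s}\Pr\big[|\hat m-m(x_0)|>C\psi(n/\ln\ln n)\big]=0.$$

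**Proof** For any numbers $\tilde f,\tilde p$,

$$\left|\frac{\tilde p}{\max\{\tilde f,1/M\}}-m(x_0)\right|\le M|\tilde p-p(x_0)|+M^{3/2}|\tilde f-f(x_0)|. \tag{10}$$

Take the sample means of $\Phi_T(W)$ and $Y\Phi_T(W)$. By Lemma 3, the mean squared error is $\lesssim T^{-2s}+V(T)/n$. The choice $T=T_n$ proves the upper bound in (i).

For the lower bound, let $T=T_n$ and

$$v(x)=\frac1{V(T)}\int_{[-T,T]^d}\Gamma(t)^{-2}e^{-\mathrm it\cdot(x-x_0)}dt,\qquad m_1=c_1T^{-s}\chi v .$$

The function $v$ is real because $\Gamma$ is even. Also

$$v(x_0)=1,\qquad \|\partial^av\|_\infty\le T^{|a|},\qquad \|\Gamma v^{ft}\|^2=(2\pi)^{2d}/V(T).$$

For small $c_1$, the function $m_1$ therefore satisfies the Hölder condition and $|m_1|\le1$.

Let $X$ be uniform on $D$, and let $Y\in\{-1,1\}$ have conditional mean either $0$ or $m_1(X)$. Both laws belong to $\Sigma_s$. The corresponding densities of $(W,Y)$ are $\frac12\mu*1_D$ and $\frac12(\mu*1_D+y\,\mu*m_1)$. By Lemma 4, their chi-square divergence is

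$$\int\frac{(\mu*m_1)^2}{\mu*1_D}\lesssim\frac{c_1^2}{T^{2s}V(T)}=\frac{c_1^2}{n}.$$

For small $c_1$, the laws of the two samples are thus within total variation distance $1/2$. The two values of $m(x_0)$ differ by $c_1\psi(n)$. Under one of the laws, any estimator errs by at least half this amount with probability at least $1/4$.

For (ii), Chebyshev's inequality shows that each group average is within $\lambda_T$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-k_n/8}\le(\ln n)^{-2}$. Hence, with probability $1-O(1/\ln n)$,

$$|\hat F_T-F(x_0)|\le C_0T^{-s}+\lambda_T\qquad(T\in\mathcal T,\ F\in\{f,p\}).$$

On this event $\hat\xi_T\le2C_0T^{-s}$. For every $T\in\mathcal T$, the selecting rule gives

$$|\hat F_{\hat T}-\hat F_T|\le\hat\xi_{\min\{\hat T,T\}}+\lambda_{\hat T}+\lambda_T\le2(\hat\xi_T+2\lambda_T).$$

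Therefore $|\hat F-F(x_0)|\le5(C_0T^{-s}+\lambda_T)$.

Put $n'=n/\ln\ln n$. Since $V(T)\gtrsim T^d$, we have $1\le T_{n'}\le n$ for large $n$. Choose $T\in\mathcal T$ with $T\le T_{n'}<2T$. Then $T^{-s}\lesssim\psi(n')$ and $\lambda_T^2\lesssim V(T_{n'})/n'=\psi(n')^2$. Eq. (10) finishes the proof. ∎

To compare with recorded patterns, put

$$\Gamma^0(t)=\max_{A\in\mathcal A}\prod_{j\in A}\langle t_j\rangle^{-\beta_j}.$$

We have $\Gamma^0\gtrsim T^{-\beta_*}$ on $[-T,T]^d$, and $\Gamma^0\lesssim T^{-\beta_*}$ on $[T/2,T]^d$. Together with Eq. (2), this gives

$$\Gamma\lesssim\Gamma^0,\qquad\int_{[-T,T]^d}(\Gamma^0)^{-2}\sim T^{2\beta_*+d}. \tag{11}$$

**Corollary 1** *If $B$ is observed together with $(W,Y)$, then Theorem 1(i) holds with $n^{-s/(2s+2\beta_*+d)}$ in place of $\psi(n)$.*

**Proof** For a single pattern $A$, Eq. (4) gives $\Gamma^2=\prod_{j\in A}(|z_j|^2+e_j^2)\sim\prod_{j\in A}\langle t_j\rangle^{-2\beta_j}$. For the upper bound, take $\Phi_T$ for one cheapest pattern $A$ and multiply it by $1\{B=A\}/\pi_A$.

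For the lower bound, construct $v$ from $\Gamma^0$ instead of $\Gamma$. The chi-square divergence is now the $\pi$-average of the divergences for the single patterns. By Lemma 4, each is $\lesssim c_1^2T^{-2s}\|\Gamma^0v^{ft}\|^2$. Eq. (11) gives the result. ∎

## 3. Hidden Patterns

In this section we compare the two rates. We say that the *price* of hiding the pattern is $\kappa$ if, for large $T$,

$$V(T)\sim T^{2\beta_*+d+\kappa}.$$

The minimax rate is then

$$\psi(n)\sim n^{-\frac{s}{2s+2\beta_*+d+\kappa}}.$$

The price is *at most* $\kappa$, or *at least* $\kappa$, if the first relation holds with $\lesssim$ or $\gtrsim$. The second then holds with the same sign. By Eq. (11), the price is always at least zero.

Recall that $\mathrm{vc}(\mathcal A)$ is the largest size of a set $S$ all of whose subsets have the form $A\cap S$ with $A\in\mathcal A$. It is at most $\log_2|\mathcal A|$. For $S\subset[d]$ put

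$$\Gamma_S^2=\sum_{S'\cap S=\emptyset}e_{S'}^2|G_{S\cup S'}|^2 .$$

Then $\Gamma_\emptyset=\Gamma$, and $\Gamma_S$ does not depend on $t_j$ for $j\in S$. It is positive everywhere if some pattern contains $S$, and is zero otherwise.

**Lemma 5** *(i) Let $j\notin S$, and let some pattern contain $S\cup\{j\}$. Uniformly in the other variables,*

$$\int_{-T}^T\Gamma_S^{-2}\,dt_j\lesssim T^{2\beta_j+2}\,\Gamma_{S\cup\{j\}}^{-2}.$$

*(ii) For every $A\in\mathcal A$, $\Gamma_A\gtrsim1$.*

**Proof** (i) Separate the terms of $\Gamma_S^2$ according to whether $j\in S'$. This gives

$$\Gamma_S^2=|az_j+b|^2+e_j^2|a|^2,$$

where the complex vectors $a,b$ do not depend on $t_j$ and $|a|=\Gamma_{S\cup\{j\}}$. Projecting on $a$, we get $|az_j+b|\ge|a|\,|z_j-\lambda|$ for some $\lambda\in\mathbb C$ independent of $t_j$. It remains to show, uniformly in $\lambda$, that

$$\int_{-T}^T\frac{dt}{|z_j(t)-\lambda|^2+e_j(t)^2}\lesssim T^{2\beta_j+2}.$$

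Under (O), this follows by dropping the first term of the denominator.

Under (R), put $\eta=T^{-\beta_j-1}$ and $y(t)=\mathrm{Re}(z_j(t)/c_j)$. For a fixed large $t_0$, we have $-y'\gtrsim\eta$ and $e_j\gtrsim\eta$ on $[t_0,T]$. Substituting $y$ for $t$ bounds the integral over this interval by a multiple of

$$\eta^{-1}\int_{\mathbb R}\frac{dy}{(y-\mathrm{Re}(\lambda/c_j))^2+\eta^2}\lesssim\eta^{-2}.$$

Negative $t$ is handled by conjugation, and $|t|\le t_0$ contributes $O(1)$.

(ii) Suppose $\Gamma_A\to0$ along a sequence of points $t$. Pass to a subsequence on which every coordinate converges or tends to infinity in modulus. Let $J$ be the set of convergent coordinates outside $A$. We have $z_j\to0$ for $j\notin A\cup J$, and $e_j$ has a positive limit for $j\in J$. Thus the polynomial

$$\sum_{A\subset A'\subset A\cup J}\pi_{A'}\zeta^{A'\setminus A}$$

vanishes together with all its derivatives at the limit of $(z_j)_{j\in J}$. This is impossible, since its constant term is $\pi_A>0$. ∎

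From now on $A_*$ is a cheapest pattern and $\mathbb C^*=\mathbb C\setminus\{0\}$.

**Lemma 6** *The price is at most $k$ if*

$$\max_{|S|\le k}\ \Gamma_S(t)\prod_{j\in S}\langle t_j\rangle^{-\beta_j}\gtrsim\prod_{j\in A_*}\langle t_j\rangle^{-\beta_j}\qquad(t\in\mathbb R^d). \tag{12}$$

*Moreover, Eq. (12) holds if*

$$\sum_{|S|\le k}|\zeta^S\partial_SP(\zeta)|\gtrsim|\zeta^{A_*}|\qquad(\zeta\in(\mathbb C^*)^d). \tag{13}$$

**Proof** Let $t\in[-T,T]^d$, and let $S$ attain the maximum in Eq. (12). For $j\in S$, let $N_j$ be the power of two with $N_j/2<\langle t_j\rangle\le N_j$, so that $1\le N_j\le4T$. Then $t$ lies in the set defined by

$$|t_j|\le N_j\ \ (j\in S),\qquad |t_j|\le T\ \ (j\notin S),\qquad \Gamma_S(t)\ge cT^{-\beta_*}\prod_{j\in S}N_j^{\beta_j}.$$

The last condition involves only the coordinates outside $S$. We may therefore integrate $\Gamma^{-2}$ over this set by applying Lemma 5(i) successively in the coordinates of $S$. The result is at most a multiple of

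$$T^{d-|S|}\prod_{j\in S}N_j^{2\beta_j+2}\cdot T^{2\beta_*}\prod_{j\in S}N_j^{-2\beta_j}=T^{2\beta_*+d-|S|}\prod_{j\in S}N_j^2 .$$

Summing over the dyadic $N_j$ and over $|S|\le k$ gives $V(T)\lesssim T^{2\beta_*+d+k}$.

For the second claim, move $z_j(t_j)$ away from the origin by the distance $e_j(t_j)$. By Eq. (2), the resulting point satisfies

$$|\zeta_j-z_j(t_j)|\lesssim e_j(t_j),\qquad|\zeta_j|\sim\langle t_j\rangle^{-\beta_j}. \tag{14}$$

For any such point, Eq. (3) gives $|\partial_SP(\zeta)|\lesssim\Gamma_S(t)$. Hence Eq. (13) implies Eq. (12). ∎

**Theorem 2** *Let the errors be admissible, and let $r$ be the size of a cheapest pattern.*

*(i) The price is at most $\min\{r,\ d-r,\ \mathrm{vc}(\mathcal A)\}$.*

*(ii) The price is zero if one pattern is contained in all the others. It is also zero if, for each $j$, either (O) holds or $z_j\ge0$.*

*(iii) For each $\mathcal A$, the price is at most one for Lebesgue almost every $\pi$ with support $\mathcal A$. It is also at most one if $B$ is uniform on the subsets of size $r$.*

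**Proof** (i) By Lemma 5(ii), Eq. (12) holds with $S=A_*$. This gives the bound $r$.

For the other two bounds, regard the patterns as points $x=1_A$ of $\{0,1\}^d$. The monomial $x^S$ equals $1$ exactly when $S\subset A$, and

$$\zeta^S\partial_SP(\zeta)=\sum_{A\supset S}\pi_A\zeta^A .$$

Suppose a polynomial $\sum_{|S|\le k}a_Sx^S$ equals $1$ at $A_*$ and $0$ at all other patterns. Then

$$\sum_{|S|\le k}a_S\,\zeta^S\partial_SP(\zeta)=\pi_{A_*}\zeta^{A_*},$$

and Eq. (13) follows.

No pattern is a proper subset of $A_*$, because all $\beta_j>0$. So $\prod_{j\notin A_*}(1-x_j)$ is such a polynomial, of degree $d-r$.

If $|S|>\mathrm{vc}(\mathcal A)$, some $S_0\subset S$ is not of the form $A\cap S$. The polynomial $\prod_{j\in S_0}x_j\prod_{j\in S\setminus S_0}(1-x_j)$ then vanishes on $\mathcal A$. This expresses $x^S$, on $\mathcal A$, through monomials of lower degree. Repeating the reduction brings the degree down to at most $\mathrm{vc}(\mathcal A)$.

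(ii) A pattern contained in all the others must be $A_*$, and then $P=\zeta^{A_*}\partial_{A_*}P$. Consequently

$$\Gamma^2=\Gamma_{A_*}^2\prod_{j\in A_*}(|z_j|^2+e_j^2).$$

By Lemma 5(ii), Eq. (12) holds with $k=0$.

In the second case, take $\zeta_j=e_j$ under (O), and $\zeta_j=z_j+e_j$ otherwise. These numbers are positive and satisfy Eq. (14). Hence $\Gamma\gtrsim P(\zeta)\ge\pi_{A_*}\zeta^{A_*}$, which is again Eq. (12) with $k=0$.

(iii) For nonempty $\mathcal F\subset\mathcal A$, put $P_{\mathcal F}=\sum_{A\in\mathcal F}\pi_A\zeta^A$. Suppose Eq. (13) fails for $k=1$. Take a sequence of points $\zeta$ along which the ratio of its left side to its right side tends to zero. On a subsequence, the vectors $(\zeta^A)_{A\in\mathcal A}/\max_{A\in\mathcal A}|\zeta^A|$ converge to a nonzero vector $y$. Let $\mathcal F$ be its support. Then

$$\sum_{A\in\mathcal F}\pi_Ay_A=0,\qquad\sum_{A\in\mathcal F,\ A\ni j}\pi_Ay_A=0\quad(j\in[d]).$$

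The vectors $(\lambda\zeta^A)_{A\in\mathcal F}$ with $\lambda,\zeta_j\in\mathbb C^*$ form a closed subset of $(\mathbb C^*)^{\mathcal F}$. Indeed, their log-moduli range over a linear subspace, and their phases range independently over a compact set. So $y$ has this form on $\mathcal F$. It follows that $P_{\mathcal F}$ and its gradient have a common zero in $(\mathbb C^*)^d$.

Fix $A_0\in\mathcal F$. Such a zero makes $-\pi_{A_0}$ a critical value of the Laurent polynomial $\sum_{A\in\mathcal F\setminus\{A_0\}}\pi_A\zeta^A/\zeta^{A_0}$. A Laurent polynomial has finitely many critical values, being constant on each of the finitely many components of its critical set. By Fubini's theorem, the weight vectors for which this happens for some $\mathcal F$ form a null set in $(0,\infty)^{\mathcal A}$. This set is a cone, so its intersection with the simplex is null as well.

Finally, let $B$ be uniform on the subsets of size $r$. By (i) we may assume $0<r<d$. Choose the subsequence above so that the ratio of each $|\zeta_j|$ to the $r$-th largest modulus converges in $[0,\infty]$. Let $J_1$ and $J_2$ be the sets where the limit is infinite and finite positive, respectively. Then

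$$\mathcal F=\{A:\ |A|=r,\ J_1\subset A\subset J_1\cup J_2\}.$$

So $P_{\mathcal F}$ is a multiple of $\zeta^{J_1}\sigma_l$, where $\sigma_l$ is the elementary symmetric polynomial in the variables of $J_2$ of degree $l=r-|J_1|$, and $1\le l\le|J_2|$.

It suffices to show that the gradient of $\sigma_l$ never vanishes when all variables are nonzero. This is clear for $l=1$. For $l\ge2$ we have the identities

$$\sum_{j\in J_2}\partial_j\sigma_l=(|J_2|-l+1)\sigma_{l-1},\qquad\zeta_j\partial_j\sigma_{l-1}=\sigma_{l-1}-\partial_j\sigma_l .$$

They show that a zero of $\nabla\sigma_l$ is also a zero of $\nabla\sigma_{l-1}$. Induction completes the proof. ∎

The next theorem shows that these bounds are attained.

**Theorem 3** *(i) Let the errors be gamma variables with integer shapes $\beta_j$ and any scales. If two cheapest patterns differ at a coordinate $j$ with $\beta_j$ odd, then the price is at least one.*

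*(ii) For any pattern law $\pi$, the price is zero for all admissible errors if and only if one pattern is contained in all the others. If there is no such pattern, the price is at least one for some gamma errors.*

*(iii) Let $0\le r\le d$ and $0\le k\le\min\{r,d-r\}$ be integers. There is a pattern law, with all patterns of size $r$ and $\mathrm{vc}(\mathcal A)=k$, whose price for standard exponential errors is exactly $k$.*

*(iv) Let $d=2$ and $\pi_{\{1\}}=\pi_{\{2\}}=1/2$. For gamma errors with unit scale and odd shapes $a<b$, the price is exactly $\max\{0,\,2a/b-1\}$.*

**Proof** (i) We have $z_l(t)=(1-\mathrm i\theta_lt)^{-\beta_l}$ with $\theta_l>0$. Write $t=T\tau$, with $\tau$ in a compact subset of $(\mathbb R\setminus\{0\})^d$. Since the shapes are integers,

$$G(t)=\mathrm i^{\beta_*}T^{-\beta_*}H(\tau)+O(T^{-\beta_*-1}),\qquad H(\tau)=\sum_{A\text{ cheapest}}\pi_A\prod_{l\in A}(\theta_l\tau_l)^{-\beta_l}.$$

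Also $e_S|G_S|=O(T^{-\beta_*-1})$ for $S\ne\emptyset$. Hence $\Gamma(t)\lesssim T^{-\beta_*}(|H(\tau)|+1/T)$.

Let $\tau'$ denote the coordinates other than $j$, and take $\tau'\in[1,2]^{d-1}$. Then

$$H=H_1(\tau')\tau_j^{-\beta_j}+H_0(\tau'),$$

and both $H_0$ and $H_1$ are positive by assumption. Since $\beta_j$ is odd, $H$ vanishes at $\tau_j=-(H_1/H_0)^{1/\beta_j}$.

If $\tau_j$ is within $1/T$ of this root, then $\Gamma(t)\lesssim T^{-\beta_*-1}$. The corresponding points $t$ fill a set of volume $2T^{d-1}$ inside $[-CT,CT]^d$. Therefore $V(CT)\gtrsim T^{2\beta_*+d+1}$.

(ii) Sufficiency is Theorem 2(ii). Suppose $\mathcal A$ has no least element, so it has at least two minimal ones. Consider the Newton polyhedron

$$\mathcal N=\mathrm{conv}\{1_A:A\in\mathcal A\}+[0,\infty)^d .$$

A minimal pattern $A$ is a vertex of $\mathcal N$, since it uniquely minimizes the linear form with coefficients $1$ on $A$ and $d+1$ elsewhere. A polyhedron with two vertices has a bounded edge. The ends of such an edge are patterns $A$ and $A'$, and it contains no other point of $\{0,1\}^d$.

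The edge is the set of minimizers over $\mathcal N$ of a linear form with integer coefficients $b_l$. These are positive because the edge is bounded. As $A$ and $A'$ have the same weight, there are $j\in A\setminus A'$ and $j'\in A'\setminus A$. Put

$$\beta_l=2b_l+1\{l\in\{j,j'\}\}.$$

With these shapes, $A$ and $A'$ are still cheapest and $\beta_j$ is odd. Part (i) applies.

(iii) Form $k$ disjoint pairs of coordinates. In each pair corrupt exactly one coordinate, using independent fair coins. Always corrupt $r-k$ further coordinates, and never corrupt the remaining $d-r-k$. There are $2^k$ patterns, all of size $r$, and $\mathrm{vc}(\mathcal A)=k$.

The polynomial $P$ is a product over these groups of variables. So are $\Gamma^2$ and $V$. A pair contributes a factor $\sim T^5$ to $V$, by (i) and Theorem 2(i). An always corrupted coordinate contributes $\sim T^3$, and a clean one contributes $\sim T$. Thus

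$$V(T)\sim T^{5k+3(r-k)+(d-r-k)}=T^{2r+d+k},$$

while $\beta_*=r$.

(iv) Here $\beta_*=a$. Consider first the part of $[-T,T]^2$ where $|t_2|\ge CT^{a/b}$, with $C$ large. There $|z_2|\le|z_1|/2$, so $\Gamma\gtrsim T^{-a}$. This part contributes $O(T^{2a+2})$ to $V$. On the rest, apply Lemma 5(i) in $t_2$, with $\Gamma_{\{2\}}=1/2$. The contribution is $O(T^{2a+1+2a/b})$.

Conversely, let $t_1\in[T/2,T]$. Since $a$ and $b$ are odd, the leading terms $\mathrm i^at_1^{-a}$ and $\mathrm i^bt_2^{-b}$ of $z_1$ and $z_2$ cancel at one of the points $t_2=\pm t_1^{a/b}$. Within distance one of that point, $|G|$, $e_1$ and $e_2$ are all $O(T^{-a-a/b})$. Hence $V(T)\gtrsim T^{2a+1+2a/b}$. Together with Eq. (11),

$$V(T)\sim T^{2a+2}+T^{2a+1+2a/b},$$

which is the claim. ∎

For example, suppose that $r$ of the $d$ coordinates, chosen uniformly at random with $0<r<d$, receive exponential errors. Theorems 2(iii) and 3(i) show that the minimax rate is exactly $n^{-s/(2s+2r+d+1)}$. Over all laws of a pattern of size $r$, the slowest rate for standard exponential errors is $n^{-s/(2s+2r+d+\min\{r,d-r\})}$. Theorem 3(iv) shows that the price need not be an integer, and that it can be positive when the cheapest pattern is unique.

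## 4. Conclusion

We have determined the pointwise minimax rate of regression estimation when an arbitrary hidden set of coordinates is corrupted, for bounded covariates, a known pattern law and independent admissible errors. The rate is given by the integral in Eq. (4), and zeros of $G$ are allowed. A data-driven rule attains it in probability with $n$ replaced by $n/\ln\ln n$; we do not claim that this last factor is optimal.

Hiding the pattern is free for all admissible errors precisely when the patterns have a least element. Otherwise it can cost a power of $n$. The loss is at most $\min\{r,d-r,\mathrm{vc}(\mathcal A)\}$ extra dimensions, and this bound is attained. Supersmooth errors, unbounded covariates and an unknown pattern law are not covered.
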